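# Non-Convex Kinetic Maps Far beyond the Edge of Stability: A Semicircle Law and a Golden-Ratio Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A momentum method whose step is a nonlinear function of the momentum (a *kinetic map*) can stay bounded at learning rates where plain momentum diverges. For convex kinetic energies this regime has a stable period-two orbit, on which the effective step equals the stability threshold. The damper of Velocity-Regularized Adam (VRAdam) is not convex, and at large steps it loses this orbit and moves chaotically. We ask which law replaces the effective edge of stability. We answer for one quadratic direction and every momentum coefficient, in the limit where the product $a$ of learning rate and curvature is large. (i) Under VRAdam's damper without its floor, the iterates follow Wigner's semicircle law. The effective step times the curvature is usually of order $1/a$, yet its time average tends to exactly $4$. Neither limit depends on the momentum coefficient, whereas the threshold is $38$ at momentum $0.9$. (ii) If the speed decays like the power $-\gamma$ of the momentum, the typical effective step stays comparable to the threshold if and only if $\gamma<(\sqrt5-1)/2$. Above this value we find the limit law of every such map explicitly. (iii) Without noise, the semicircle law holds at every large $a$ for averages over $T$ steps with $a\ll T\ll a^2$. Weak noise removes the upper restriction on $T$, and an example shows that it cannot be dropped in general without noise.

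## 1 Introduction

An iteration that does not converge can still obey an exact law. Boole (1857) found that the substitution $x\mapsto x-1/x$ leaves integrals over the line unchanged, and Adler and Weiss (1973) proved that this map is ergodic. Its orbits are thrown far out whenever they come close to zero and then creep back, the pattern now called intermittency (Pomeau and Manneville, 1980). The heavy ball (Polyak, 1964) has no such regime on a quadratic loss, where it is linear. This changes when the kinetic energy is not quadratic, as in Hamiltonian descent (Maddison et al., 2018).

Non-convergent motion matters in deep learning because full-batch training often runs at the stability limit of the optimizer, the *edge of stability* (EoS) (Cohen et al., 2021). Let $\eta$ be the learning rate, $\lambda$ the curvature and $b=\beta_1$ the coefficient of the exponential moving average used as momentum. The minimum loses stability when $a=\eta\lambda$ exceeds
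$$a_{\rm EoS}=2\,\frac{1+b}{1-b}.$$
VRAdam (Vaidhyanathan et al., 2026) reacts to fast motion by multiplying the step by
$$g(z)=\frac1{1+z^2},\tag{1}$$
down to an optional floor, where $z$ is the scaled norm of the momentum.

Itin (2026) studied such multipliers beyond the edge. He showed that they create a symmetric period-two orbit with $ag=a_{\rm EoS}$, the *effective-edge law*. The orbit is stable when the elasticity of the speed $zg(z)$ lies in $(0,1)$. For the multiplier (1), which he calls the VR map, this fails from $a=2a_{\rm EoS}$ on. His exact analysis continues to at most $2.5\,a_{\rm EoS}$. At larger steps his simulations show chaos, and in a network the VR map is caught at an effective step well below the edge.

We ask whether this chaotic state has an exact law of its own. We obtain three results.

1. **A semicircle law and a universal mean step (Section 3).** For the VR map at large $a$, the iterates have a semicircular distribution, and the time average of $ag$ tends to $4$ for every $b$ (Theorem 1). This gives the speed of training along a flat direction (Corollary 2).
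2. **The threshold for stalling (Section 4).** Any negative elasticity destabilizes the orbit. The typical effective step collapses exactly when the asymptotic elasticity is $-(\sqrt5-1)/2$ or lower. Strictly below that value the limit law has a closed form (Theorem 3).
3. **Long times (Section 5).** With weak noise the laws hold over arbitrarily long runs (Theorem 4). Without noise they can fail at infinite time for exceptional learning rates (Proposition 5).

Section 6 discusses the scope of the results. Complete proofs are in the appendices.

## 2 Background and non-convex kinetic maps

### 2.1 Related work

**Oscillation and chaos in optimizers.** Period-two orbits have variational descriptions for gradient descent (Litman, 2026) and the heavy ball (Regis, 2026). Short cycles have also been analysed for Adam (Fong and Yang, 2026) and RMSProp (Loh et al., 2026). Chen et al. (2024) describe a route to chaos for gradient descent, and Kong and Tao (2020) obtain an approximate Gibbs law from small-scale roughness of the loss. Here the loss is exactly quadratic and the irregularity comes from the optimizer. The closest work is Itin (2026), from which we take the model, the terminology and the observation that the VR map stalls.

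**Intermittent maps.** Boole's map is a basic example of infinite ergodic theory (Aaronson, 1997). Coates, Luzzatto and Mubarak (2022) study full-branch interval maps with two neutral fixed points. They show that the absolutely continuous invariant measure is finite exactly when a product of two local exponents is below one. For $b=0$, the formal limit $a=\infty$ of our model has this shape, with product $\gamma(1+\gamma)$, so their criterion suggests the value of our threshold. It does not cover the optimizer, which is two-dimensional for $b>0$ and has folds at every large finite $a$.

**Maps with a large parameter.** Blumenthal, Xue and Young (2017, 2018) analyse two-dimensional maps with folds by following trajectories only while they avoid thin critical strips, and use small noise to reach long times. Blumenthal, De Simoi and Zhang (2020) obtain finite-time statistics for the standard map without noise. We borrow this strategy. Those maps expand strongly everywhere outside the strips, whereas ours can be almost neutral for most of the time. We handle this with a time-averaged version of the variation estimate of Lasota and Yorke (1973) and a return-time count in the manner of Kac (1947).

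### 2.2 Non-convex kinetic maps

**Reduced model.** Let $\phi(z)=zg(z)$ be the speed profile and $c$ the momentum scale of the map. In one quadratic direction, the gradient $y_t$ and the momentum $v_t$, in units of $c$, obey
$$v_t=b\,v_{t-1}+(1-b)\,y_t,\qquad y_{t+1}=y_t-a\,\phi(v_t)+\zeta_t,\qquad v_{-1}=0.\tag{2}$$
The forcing $\zeta_t$ is zero until Section 5. The *effective ratio*
$$R_t=\frac{a\,g(v_t)}{a_{\rm EoS}}$$
equals one on the symmetric orbit. We write $\langle X\rangle_T=\frac1T\sum_{t=0}^{T-1}X_t$ for time averages. Limits are taken as $a\to\infty$ with $b\in[0,1)$ fixed, and $A\ll B$ means $A/B\to0$.

**The maps.** We assume that $\phi\in C^2(\mathbb R)$ is odd and positive on $(0,\infty)$, that $\phi'(0)=1$, and that $\phi''\ne0$ at the zeros of $\phi'$. We call these zeros *folds*. For some $\gamma>0$ we assume
$$\phi(z)\sim z^{-\gamma},\qquad \phi'(z)\sim-\gamma z^{-1-\gamma},\qquad \phi''(z)=O(z^{-2-\gamma})\qquad(z\to\infty).\tag{3}$$
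The leading coefficient can be set to one by the choice of $c$. The elasticity $z\phi'/\phi$ tends to $-\gamma$, and there are finitely many folds. The profiles $z(1+z^2)^{-(1+\gamma)/2}$ are examples, and $\gamma=1$ gives the VR map.

**Scales.** Put
$$\ell=a^{1/(1+\gamma)},\qquad \tau(v)=1+a^\gamma|\phi(v)|^{1+\gamma},\qquad N=\int_{-\ell}^{\ell}\tau(v)\,dv.\tag{4}$$
The symmetric orbit has amplitude of order $\ell$, and we call $[-\ell,\ell]$ the *core*. We will see that a trajectory at the point $v$ of the core returns to the core after about $\tau(v)$ steps. Let $\gamma_*=(\sqrt5-1)/2$, the positive root of $\gamma(1+\gamma)=1$. By (3),
$$N\asymp\ell\quad(\gamma<\gamma_*),\qquad N\asymp\ell\log a\quad(\gamma=\gamma_*),\qquad N\asymp a^\gamma\gg\ell\quad(\gamma>\gamma_*).\tag{5}$$
In all three cases $a^\gamma=O(N)$.

## 3 The semicircle law

**Theorem 1 (Statistics of the VR map).** *Let $\phi(z)=z/(1+z^2)$ and $b\in[0,1)$. Draw $y_0$ from any fixed probability density, and let $a\ll T\ll a^2$. The following limits hold in probability.*

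*(i) For every continuous $\psi$,*
$$\langle\psi(y/a)\rangle_T\;\longrightarrow\;\frac4\pi\int_{-1/2}^{1/2}\psi(x)\sqrt{1-4x^2}\,dx,$$
*and the same holds with $v$ in place of $y$.*

*(ii) The mean effective step satisfies*
$$\eta\lambda\,\langle g(v)\rangle_T\longrightarrow4,\qquad\text{that is,}\qquad\langle R\rangle_T\longrightarrow2\,\frac{1-b}{1+b}.$$

*Proof sketch.* When $v_t=z$ is of order one, the next step throws $x=y/a$ to about $-\phi(z)$. The momentum catches up in $O(\log a)$ steps, after which $x$ descends at speed $1/(a|x|)$ whatever $b$ is. The main step is to prove that the starting values $z$ are uniformly distributed, at some rate $\rho\,dz$ per step. The descents that cross a level $x$ come from an interval of $z$ of length $\sqrt{1-4x^2}/|x|$. The density of $x$ is therefore $a\rho\sqrt{1-4x^2}$, and normalization forces $a\rho=4/\pi$. Then $a\langle g\rangle_T\to(4/\pi)\int g=4$. See Appendix C. ∎

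The theorem describes single trajectories, since only the initial point is random. In the original units, the parameter follows a semicircle law of radius $\eta c/2$ around the minimum, and the mean excess loss is asymptotic to $\lambda\eta^2c^2/32$.

The typical step and the mean step are very different. By (i), $ag(v_t)$ is usually close to $1/(ax^2)$ with $x$ semicircular, so it *decreases* as the learning rate grows. The mean in (ii) comes from the rare steps at which the damper is nearly open. These steps also govern the other directions.

**Corollary 2 (Progress in other directions).** *Let the VR map act on the norm of the full momentum, with the initial point and $T$ as in Theorem 1. The following limits hold in probability.*

*(i) Consider the valley $\frac\lambda2\theta_1^2+\nu\theta_2$, with the second momentum component started at $\nu$. As $\eta\to\infty$, the mean decrease of $\theta_2$ per step tends to $4\nu/\lambda$.*

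*(ii) Let $b=0$, and let $\theta_\perp$ be a linearized perturbation in a second quadratic direction of curvature $r/\eta$, with $r>0$ fixed. Then*
$$\frac aT\log\Big|\frac{\theta_{\perp,T}}{\theta_{\perp,0}}\Big|\longrightarrow-8\Big(1-\sqrt{\max(1-r,0)}\Big).$$

On the symmetric orbit of a convex map, the speed in (i) is $a_{\rm EoS}\,\nu/\lambda$. The chaotic damper is thus faster for $b<1/3$ and slower for $b>1/3$. At $b=0.9$ it is slower by the factor $38/4$.

## 4 How much negative elasticity causes stalling

For every $\gamma>0$ the symmetric orbit is unstable at large $a$, so local stability does not distinguish the maps in (3). Their statistics fall into two classes. Define
$$m(x)=\operatorname{Leb}\{z>0:\phi(z)>|x|\},\qquad Z=\frac1{1+\gamma}\int_{\mathbb R}|\phi|^{1+\gamma}.$$
The constant $Z$ is finite exactly when $\gamma>\gamma_*$.

**Theorem 3 (Golden-ratio threshold).** *Let $\phi$ be as in Section 2.2 and $b\in[0,1)$. Draw $y_0$ from any fixed probability density, and let $N\ll T\ll aN$.*

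*(i) If $\gamma<\gamma_*$, the effective step stays comparable to the edge:*
$$\lim_{W\to\infty}\ \limsup_{a\to\infty}\ \mathbb E\big\langle\mathbf 1\{R\notin[1/W,W]\}\big\rangle_T=0.$$

*(ii) If $\gamma\ge\gamma_*$, the map stalls: $\mathbb E\langle\mathbf 1\{R>\epsilon\}\rangle_T\to0$ for every $\epsilon>0$.*

*(iii) Let $\gamma>\gamma_*$. Let $\psi$ be continuous, and let $H$ be integrable with $H(z)=O(|z|^{-1-\gamma})$ at infinity. Then, in probability,*
$$\langle\psi(y/a)\rangle_T\longrightarrow\frac1Z\int\psi(x)\,|x|^\gamma m(x)\,dx,\qquad a^\gamma\langle H(v)\rangle_T\longrightarrow\frac1Z\int H.\tag{6}$$
*The first limit also holds with $v$ in place of $y$.*

*Proof sketch.* A step taken at $1\ll|v|\le\ell$ throws the gradient to distance $a|v|^{-\gamma}$, and the return takes about $(\ell/|v|)^{\gamma(1+\gamma)}$ steps. Visits are spread evenly over the core, up to constants. If $\gamma(1+\gamma)<1$, the return time is integrable near $v=0$, so short excursions take most of the time. If $\gamma(1+\gamma)>1$, almost all the time goes to excursions that start at $|v|$ of order one. See Appendix C. ∎

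Taking $H=g$ in (6) gives $a\langle g\rangle_T\sim a^{1-\gamma}Z^{-1}\int g$. For $\gamma_*<\gamma<1$ the mean effective step therefore diverges although the typical one vanishes. For $\gamma>1$ both vanish. VRAdam's exponent is the only one above $\gamma_*$ for which the mean has a finite, nonzero limit.

## 5 Long times and weak noise

The restriction $T\ll aN$ keeps most trajectories from passing extremely close to a fold. Noise can take over this role.

**Theorem 4 (Arbitrarily long runs).** *Let $\gamma<2$ and fix $y_0\in\mathbb R$. Let $\zeta_t=\sigma\xi_t$, where the $\xi_t$ are independent and have a fixed $C^1$ density supported in $[-1,1]$. Suppose that $a^{-1}\ll\sigma\ll a^{1-\gamma}$. Then the conclusions of Theorem 3, with $H$ bounded, hold whenever $T\gg(1+1/\sigma)N$.*

For the VR map, both limits of Theorem 1 thus hold for $1/a\ll\sigma\ll1$ and all $T\gg a/\sigma$. Relative to the amplitude of the motion, the noise only has to be much larger than $a^{-2}$. Without noise, the limits $T\to\infty$ and $a\to\infty$ cannot be taken in arbitrary order.

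**Proposition 5 (Exceptional learning rates).** *For the VR map with $b=0$ and no noise, there are $a_n\to\infty$ at which almost every trajectory converges to one periodic orbit. The distribution of $y/a_n$ on this orbit converges weakly to $4|x|\,dx$ on $[-\frac12,\frac12]$.*

On these orbits every excursion starts next to a fold and has maximal height. Both statements are proved in Appendix D.

## 6 Discussion and conclusions

### 6.1 Connections to nonlinear dynamics

**Boole's map.** In units of $\ell$, the VR update tends formally to $y_{t+1}=y_t-1/v_t$. For $b=0$ this is Boole's map, and for $b>0$ it is a dissipative relative of the map studied by Devaney (1981). Boole's map preserves Lebesgue measure, which cannot be normalized. Theorem 1 shows how smoothing the pole on the smallest scale cuts off this flat density on the largest one. The semicircle arises from the discriminant of the quadratic equation $\phi(z)=x$.

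**Why momentum drops out.** Averaging attenuates an alternating gradient by the factor $(1-b)/(1+b)$, which is why momentum raises the edge. During a long descent the gradient varies slowly, and the average passes it unchanged.

### 6.2 Limitations

The results are asymptotic in $a$ at fixed $b$. We give no convergence rates and report no experiments. The model has one sharp direction, constant curvature and no adaptive preconditioner, so its agreement with the stalling seen in networks by Itin (2026) is only qualitative. VRAdam's floor $1/(1+\alpha_1)$ is covered when it is never reached, for instance when $\alpha_1\ge a^2$; a fixed floor is not. We do not determine the limit law for $\gamma\le\gamma_*$, or whether the noise-free law holds at infinite time for most $a$.

### 6.3 Recommendations

(i) Report both the mean and the median of the step multiplier, since for the VR map their ratio grows in proportion to $a$. (ii) If the speed is to decrease at large momentum, the model favours an asymptotic elasticity above $-\gamma_*\approx-0.618$.

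### 6.4 Conclusions

After its period-two orbit is lost, a non-convex kinetic map can still be described exactly at large steps. The effective edge survives up to constant factors until the elasticity reaches $-(\sqrt5-1)/2$, and beyond that value long descents dominate. For VRAdam's damper they produce a semicircle law and a mean effective learning rate $4/\lambda$, whatever the momentum coefficient.

## Appendix A. Excursions from the core

Throughout, $a$ is large, and $C$ denotes constants that depend only on $b$, $\phi$ and the fixed test functions. In Appendices A–C the forcing is any deterministic sequence with $|\zeta_t|\le\sigma\ll a^{1-\gamma}$. In particular $\sigma\ll\ell$. We use repeatedly that $a\ell^{-\gamma}=\ell$ and that $\tau(v)=1+(a|\phi(v)|/\ell)^{1+\gamma}$. From (2),
$$v_{t+1}-v_t=b\,(v_t-v_{t-1})+(1-b)(y_{t+1}-y_t).\tag{7}$$
A time $t$ is a *visit* if $|v_t|\le\ell$.

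**Lemma 6.** *Let $v_{-1}=0$ and $|y_0|\le\ell$. Every visit $t$ is followed by a next visit $t^+$, and the excursion $I=\{t,\dots,t^+-1\}$ has the following properties.*

*(a) $|y_j|,|v_j|\le a|\phi(v_t)|+C\ell$ for $j\in I$.*

*(b) $\tau(v_t)/C\le t^+-t\le C\tau(v_t)$.*

*(c) For $W\ge1$, at most $CW^{1+\gamma}$ times $j\in I$ have $|v_j|\le W\ell$.*

*(d) For continuous $\psi$, put $F_\psi(x)=|x|^{1+\gamma}\int_0^1s^\gamma\psi(sx)\,ds$. Uniformly over excursions,*
$$a^{-\gamma}\sum_{j\in I}\psi(y_j/a)=F_\psi(-\phi(v_t))+o(1),$$
*and the same holds with $v_j$ in place of $y_j$.*

*Proof.* We show at the same time, by induction over visits, that $|v_{t-1}|\le3\ell$ at every visit $t$. This holds at $t=0$. It gives $|y_t|\le C_0\ell$ with $C_0=4/(1-b)$, so
$$\bar y:=y_{t+1}=-a\phi(v_t)+O(\ell).$$
If $t+1$ is a visit, the induction hypothesis holds there. Then $a|\phi(v_t)|=O(\ell)$, and (a)–(d) are immediate.

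Otherwise assume by symmetry that $v_{t+1}>\ell$. Since $v_{t+1}$ is a convex combination of $v_t$ and $\bar y$, we have $\ell<v_{t+1}\le\bar y\le Ca$. Let $t^+$ be the first $j>t$ with $v_j\le\ell$. For $\ell\le v\le\bar y$ we have $\sigma\ll av^{-\gamma}$ uniformly. By induction on $j$, for $t<j<t^+$ we get $v_j,y_j\le\bar y$ and
$$u_j:=y_j-y_{j+1}=(1+o(1))\,a\,v_j^{-\gamma}\in(0,2\ell].\tag{8}$$
Since $v_{t+1}>v_t$, (7) and (8) give $v_{j+1}-v_j\ge-2\ell$ for $t\le j<t^+$. For $t<j\le t^+$ it follows that $v_j>-\ell$ and
$$y_j=v_j+\tfrac b{1-b}(v_j-v_{j-1})\ge-C_0\ell.$$
Each $u_j$ is at least $\frac12a\bar y^{-\gamma}$, so
$$t^+-t-1\le2(\bar y+C_0\ell)\,\bar y^\gamma/a\le C\tau(v_t).$$
Thus $t^+$ is finite, it is the next visit, and $v_{t^+-1}\le3\ell$. This closes the induction and proves (a) and the upper bound in (b).

The lower bound in (b) is trivial if $\bar y\le C_0\ell$. Otherwise put $y_*=(1-b)\bar y/2>2\ell$, so that $v_{t+1}\ge2y_*-\ell\ge y_*$. As long as $y_j\ge\bar y/2$, averaging keeps $v_j\ge y_*$, and so $u_j\le2ay_*^{-\gamma}$. This phase lasts at least $\bar y\,y_*^\gamma/(4a)\ge\tau(v_t)/C$ steps.

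For (c), let $t<j<t^+$ and $v_j\le W\ell$. Then $y_j=(v_j-bv_{j-1})/(1-b)\le CW\ell$ and $u_j\ge\frac12\ell W^{-\gamma}$. The sequence $y_j$ decreases and stays above $-C_0\ell$, so there are at most $CW^{1+\gamma}$ such $j$.

For (d), write (8) as $a^{-\gamma}=(1+o(1))(v_j/a)^\gamma u_j/a$. Since $\sum u_j/a\le C$,
$$a^{-\gamma}\sum_{j\in I}\psi(y_j/a)=\sum_{t<j<t^+}\psi(y_j/a)\,(v_j/a)^\gamma\,\frac{u_j}a+o(1).$$
The lag $e_j=y_j-v_j$ obeys $e_{j+1}=b(e_j-u_j)$, with $|e_{t+1}|\le Ca$. Hence $|e_j|\le C\ell$ except for the first $O(\log a)$ indices, whose total weight $\sum u_j/a$ is $O(\ell\log a/a)=o(1)$. By uniform continuity, $v_j/a$ and $y_j/a$ may be exchanged in the sum at a cost $o(1)$. The result is a Riemann sum of mesh at most $2\ell/a$ for $\int|x|^\gamma\psi(x)\,dx$, between $y_{t^+}/a=o(1)$ and $\bar y/a=-\phi(v_t)+o(1)$. ∎

## Appendix B. Equidistribution in the core

**Setting.** Take a window of $T$ consecutive steps and renumber it as $0\le t<T$. The momentum $v_{-1}$ before the window, which need not vanish, and the forcing $\zeta_0,\zeta_1,\dots$ are fixed. The gradient $s=y_0$ is random with density $f\in C^1_c(\mathbb R)$. We assume that each $s$ in the support of $f$ gives a piece of a trajectory covered by Lemma 6. All these data may depend on $a$, subject to
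$$(1+\|f'\|_1)\,N\ll T\ll aN.\tag{9}$$

The window consists of whole excursions and at most two partial ones, each of length at most $Ca^\gamma\ll T$. By Lemma 6(b), every trajectory satisfies
$$\frac1T\sum_{\text{visits }0\le t<T}\tau(v_t)\le C.\tag{10}$$

**Cutoff at the folds.** Let $\omega=(aN/T)^{1/2}$, so that $\omega\to\infty$ and $\omega/a\to0$. Let $\delta(v)$ be the distance from $v$ to the set of folds. Choose a $C^1$ function $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le2a/\omega$ that vanishes where $\delta\le\omega/a$ and equals one where $\delta\ge2\omega/a$. Define
$$w_t=\prod_{0\le j<t}\chi(v_j),\qquad \mathcal A(H)=\frac1T\sum_{\text{visits }0\le t<T}w_t\,H(v_t).$$
Let $t_1$ be the first $t\ge0$ with $\delta(v_t)<2\omega/a$, and let $G=\{t_1\ge T\}$. Note that $w_t=1$ for $t\le t_1$.

**Lemma 7.** *(a) For every Borel function $H\ge0$, which may depend on $a$,*
$$\mathbb E\,\mathcal A(H)\le\frac CN\int_{-\ell}^\ell H,$$
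*with $C$ independent of $H$.*

*(b) $\mathbb P(G)\to1$.*

*(c) If $H\in L^1(\mathbb R)$ is fixed and $\int H=0$, then $\mathbb E|N\mathcal A(H)|\to0$.*

*Proof.* A dot denotes $d/ds$. Put $k(v)=-(1-b)a\phi'(v)$, and fix $z_0\ge1$ larger than all folds. The assumptions on $\phi$ give
$$k(v)\ge\frac1C\Big(\frac\ell{|v|}\Big)^{1+\gamma},\qquad a|\phi''(v)|\le\frac C\ell\Big(\frac\ell{|v|}\Big)^{2+\gamma}\qquad(|v|\ge z_0),\tag{11}$$
$$|k(v)|\ge a\,\delta(v)/C,\qquad a|\phi''(v)|\le Ca\qquad(|v|\le z_0).\tag{12}$$

*Step 1: expansion.* Let $S_t$ be the closed set of $s$ for which $\delta(v_j)\ge\omega/a$ for all $0\le j<t$. The weight $w_t$ vanishes off $S_t$. By (7), $\dot v_{-1}=0$, $\dot v_0=1-b$, and the ratios $J_j=\dot v_{j+1}/\dot v_j$ satisfy
$$J_j=k(v_j)+1+b-b/J_{j-1},\tag{13}$$
where the last term is absent for $j=0$. If $j=0$ or $|J_{j-1}|\ge1$, then $J_j-k(v_j)\in[1,3]$. On $S_t$ and for $j<t$, (11) and (12) show that either $k(v_j)>0$ or $k(v_j)\le-8$. By induction,
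$$|J_j|\ge1+\tfrac12|k(v_j)|\qquad\text{on }S_t,\quad j<t.\tag{14}$$
So $|\dot v_j|$ does not decrease, and it grows by a factor at least $1+1/C$ after each visit. Summing a geometric series gives, for each $i\ge0$,
$$\sum_{\text{visits }t\ge i}\mathbf 1_{S_t}\,|\dot v_i/\dot v_t|\le C.\tag{15}$$

*Step 2: distortion.* Work on $S_t$. Differentiating (13) and using $|J|\ge1$ gives
$$|\dot J_j/J_j|\le(1-b)\,a|\phi''(v_j)|\,|\dot v_{j+1}|/J_j^2+b\,|\dot J_{j-1}/J_{j-1}|.$$
Since $\ddot v_t/\dot v_t=\sum_{j<t}\dot J_j/J_j$, summation yields
$$\Big|\frac{\ddot v_t}{\dot v_t}\Big|\le\sum_{j<t}\frac{a|\phi''(v_j)|}{J_j^2}\,|\dot v_{j+1}|.\tag{16}$$
Suppose that $|v_j|\ge z_0$. The exponent $(2+\gamma)/(1+\gamma)$ lies in $(1,2)$, so (11) and (14) give
$$a|\phi''(v_j)|\le\frac C\ell\,k(v_j)\big(1+k(v_j)\big)\le\frac C\ell\,|J_j|\,(|J_j|-1).$$
The corresponding term of (16) is at most $C\ell^{-1}(|\dot v_{j+1}|-|\dot v_j|)$. By telescoping, these terms add up to at most $C|\dot v_t|/\ell$, however long the excursions are.

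If $|v_j|<z_0$, then by (12) and (14) the term is at most $C\Psi(v_j)|\dot v_{j+1}|$, where
$$\Psi(v)=\frac{\mathbf 1\{|v|\le z_0,\ \delta(v)\ge\omega/a\}}{a\,\delta(v)^2},\qquad\int\Psi\le\frac C\omega.$$
Also $|\chi'|\le4/\delta$, so $|\chi'(v_j)\dot v_j|\le C\Psi(v_j)|\dot v_{j+1}|$.

For a visit $t$ put
$$B_t=\mathbf 1_{S_t}\sum_{j<t}w_j\Psi(v_j)\,|\dot v_{j+1}/\dot v_t|,$$
and put $B_t=0$ at other times. Since $w_t\le w_j$ for $j<t$, we have shown that at visits
$$\frac{|\dot w_t|}{|\dot v_t|}\le CB_t,\qquad w_t\frac{|\ddot v_t|}{\dot v_t^2}\le\frac C\ell\,w_t+CB_t.\tag{17}$$
Exchanging the sums over $t$ and $j$ and using (15) gives
$$\frac1T\sum_{t<T}B_t\le C\mathcal A(\Psi).\tag{18}$$

*Step 3: integration by parts.* Let $h\in C^1_c(-\ell,\ell)$, and let $U_t(s)$ be $C^1$ functions with $|U_t|\le1$. The function $fw_tU_t/\dot v_t$, extended by zero off $S_t$, belongs to $C_c^1$, because $\dot v_t\ne0$ on a neighbourhood of $S_t$. Hence
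$$\mathbb E[w_tU_th'(v_t)]=-\int h(v_t)\,\frac d{ds}\Big(\frac{fw_tU_t}{\dot v_t}\Big)\,ds.$$
Expand the derivative, and use (15) with $i=0$, (17) and (18). With $C$ independent of $h$ and $U$, this gives
$$\Big|\frac1T\sum_{t<T}\mathbb E[w_tU_th'(v_t)]\Big|\le\frac C\ell\,\mathbb E\mathcal A(|h|)+\|h\|_\infty\Big(D+\frac1T\,\mathbb E\sum_{\text{visits }t<T}w_t\frac{|\dot U_t|}{|\dot v_t|}\Big),\tag{19}$$
where $D=C\big(\|f'\|_1/T+\mathbb E\mathcal A(\Psi)\big)<\infty$.

*Step 4: proof of (a) and (b).* Since $\dot v_t\ne0$ on $S_t$, there is an integrable $\rho\ge0$ on the core with $\mathbb E\mathcal A(H)=\int H\rho$. In (19) take $U_t=1$ and let $h$ approximate the indicator of $[x,x']$. At Lebesgue points of $\rho$ we get
$$|\rho(x')-\rho(x)|\le\frac C\ell\int_x^{x'}\rho+D.$$
The core has length $2\ell$, so Gronwall's inequality gives $\operatorname{ess\,sup}\rho\le C(\operatorname{ess\,inf}\rho+D)<\infty$.

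By (10), $\int\tau\rho\le C$, and therefore $\operatorname{ess\,inf}\rho\le C/N$. By (9), $D\le o(1/N)+(C/\omega)\operatorname{ess\,sup}\rho$. Absorbing the last term gives $\rho\le C/N$, which is (a).

Since $w_{t_1}=1$ and $t_1$ is a visit, (a) gives
$$\mathbb P(G^c)\le T\,\mathbb E\mathcal A(\mathbf 1\{\delta<2\omega/a\})\le\frac{CT\omega}{aN}=\frac C\omega.$$
This proves (b).

*Step 5: proof of (c).* By (a) and approximation in $L^1$, it suffices to treat $H=h'$ with $h\in C^2_c(\mathbb R)$. Put
$$X_t=\frac NT\sum_{j<t}w_jh'(v_j),\qquad\Phi(x)=\sqrt{1+x^2}-1,\qquad U_t=\Phi'(X_t).$$
Then $X_T=N\mathcal A(H)$. Since $|\Phi'|,|\Phi''|\le1$, Taylor's formula gives
$$\mathbb E\Phi(X_T)\le\frac NT\sum_{t<T}\mathbb E[w_tU_th'(v_t)]+\frac{N^2}{2T}\,\mathbb E\mathcal A(h'^2).$$
By (17), on $S_t$,
$$|\dot U_t|\le\frac NT\sum_{j<t}\big(w_j|h''(v_j)|+CB_j\big)\,|\dot v_j|.$$
By (15), (18) and (a), the term containing $\dot U_t$ in (19) is at most $\frac{CN}T\,\mathbb E\mathcal A(|h''|+\Psi)\le C/T$. Applying (a) to the other terms, we obtain
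$$\mathbb E\Phi(X_T)\le C\Big(\frac1\ell+\frac1\omega+\frac{(1+\|f'\|_1)N}T\Big)\longrightarrow0.$$
Jensen's inequality gives $\Phi(\mathbb E|X_T|)\le\mathbb E\Phi(X_T)$, which proves (c). ∎

## Appendix C. Proofs for Sections 3 and 4

**Theorem 3.** Any fixed density can be approximated in $L^1$ by densities in $C^1_c$. It therefore suffices to prove the claims in the setting of Appendix B. In averages of bounded functions, the event $G^c$ and the partial excursions contribute $o(1)$ in expectation. By (3),
$$R_t\asymp\big(\ell/(1+|v_t|)\big)^{1+\gamma},$$
so (i) and (ii) are statements about $|v_t|/\ell$.

*(i)* By Lemma 7(a), the expected fraction of times with $|v_t|\le\ell/W$ is at most $C/W+o(1)$.

Now let $W$ be large. By Lemma 6(a) and the bound $|\phi(v)|\le C|v|^{-\gamma}$, an excursion that reaches $|v_j|>W\ell$ starts at a point $v$ with $|v|\le CW^{-1/\gamma}\ell$. By Lemma 6(b) it lasts at most $C(\ell/|v|)^{\gamma(1+\gamma)}$ steps. Lemma 7(a) bounds the expected fraction of time in such excursions by
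$$\frac C\ell\int_0^{CW^{-1/\gamma}\ell}(\ell/v)^{\gamma(1+\gamma)}\,dv+o(1)\le CW^{-(1-\gamma-\gamma^2)/\gamma}+o(1).$$
Letting $a\to\infty$ and then $W\to\infty$ proves (i).

*(ii)* Fix $W\ge1$. By Lemmas 6(c) and 7(a), the expected fraction of times with $|v_t|\le W\ell$ is at most $CW^{1+\gamma}\ell/N+o(1)$. This tends to zero by (5).

*(iii)* Here $N\asymp a^\gamma$. Put $H_\psi(z)=F_\psi(-\phi(z))$. Then $|H_\psi|\le C|\phi|^{1+\gamma}$, which is integrable. By Lemma 6(b), the error in Lemma 6(d) for an excursion that starts at $v$ is at most
$$Ca^{-\gamma}+\min\{o(1),\,C|\phi(v)|^{1+\gamma}\}.$$
Its integral over the core tends to zero, by dominated convergence and $\ell\ll a^\gamma$. Summing over excursions and using Lemma 7(a,b), we find
$$\langle\psi(y/a)\rangle_T-a^\gamma\mathcal A(H_\psi)\longrightarrow0\tag{20}$$
in probability, and likewise for $v$. Both terms are uniformly bounded, by Lemma 6(a) and (10). So (20) also holds in $L^1$.

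For $\psi=1$ we have $H_1=|\phi|^{1+\gamma}/(1+\gamma)$ and $\int H_1=Z$, and (20) says that $a^\gamma\mathcal A(H_1)\to1$. For any integrable $H$, apply Lemma 7(c) to $H-Z^{-1}(\int H)H_1$. This gives
$$a^\gamma\mathcal A(H)\longrightarrow\frac1Z\int H\qquad\text{in }L^1.\tag{21}$$
The first limit in (6) follows from (20) and (21), since $\phi$ is odd and hence
$$\int H_\psi=\int_0^\infty\!\int_{-\phi(z)}^{\phi(z)}|x|^\gamma\psi(x)\,dx\,dz=\int\psi(x)\,|x|^\gamma m(x)\,dx.$$

For the second limit it remains to bound the times outside the core. By Lemma 6(c), an excursion has at most $C2^{i(1+\gamma)}$ times with $2^{i-1}\ell<|v_j|\le2^i\ell$. At each of them $|H(v_j)|\le C2^{-i(1+\gamma)}/a$, and only $O(\log a)$ values of $i\ge1$ occur. Thus the times of the window up to $t_1$ that lie outside the core contribute to $a^\gamma\langle|H(v)|\rangle_T$ at most
$$Y=Ca^{\gamma-1}\log a\,\Big(\mathcal A(1)+\frac1T\Big),\qquad\text{where}\quad\mathbb EY\le\frac{C\ell\log a}a\longrightarrow0.\tag{22}$$
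On $G$ we have $|a^\gamma\langle H(v)\rangle_T-a^\gamma\mathcal A(H)|\le Y$. With (21) and Lemma 7(b), this completes the proof. ∎

**Theorem 1.** For the VR map, $\gamma=1$, $N\asymp a$ and $Z=\frac12\int z^2(1+z^2)^{-2}dz=\pi/4$. For $0<|x|<\frac12$, the two roots of $z/(1+z^2)=|x|$ differ by $m(x)=\sqrt{1-4x^2}/|x|$. For $|x|\ge\frac12$ we have $m(x)=0$. Apply (6), taking $H=g$, with $\int g=\pi$, for part (ii). ∎

**Corollary 2.** (i) The second momentum component stays equal to $\nu$. Put $\Gamma=1+\nu^2/c^2$ and measure the first components of the gradient and momentum in units of $c\sqrt\Gamma$. The multiplier is then $g(v_t)/\Gamma$, so these components obey (2) with $a=\eta\lambda/\Gamma$. At step $t$, $\theta_2$ decreases by $ag(v_t)\nu/\lambda$. Apply Theorem 1(ii).

(ii) The perturbation changes the norm only to second order, so at step $t$ it is multiplied by $1-rg(v_t)$. Apply (6) to $H=\log|1-rg|$, using
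$$\int_{\mathbb R}\log\frac{|z^2+1-r|}{z^2+1}\,dz=2\pi\Big(\sqrt{\max(1-r,0)}-1\Big).\qquad∎$$

## Appendix D. Proofs for Section 5

**Theorem 4.** Since $a\sigma\to\infty$, we can choose $T_0$ with
$$(1+1/\sigma)N\ll T_0\ll\min(T,aN).$$
Consider a window of length $T_0$ that starts at a time $t_0\ge1$, and condition on all $\zeta_j$ with $j\ne t_0-1$. Then $v_{t_0-1}$ is fixed, and $y_{t_0}$ has a density $f\in C_c^1$ with $\|f'\|_1=O(1/\sigma)$. This is the setting of Appendix B, so Appendix C applies. Its limits hold for every admissible choice of data as $a\to\infty$, and hence uniformly in $t_0$ and in the conditioning. For bounded averages, convergence in probability gives convergence in $L^1$.

We also need $L^1$ convergence of the window average $X=a^\gamma\langle H(v)\rangle_{T_0}$ in case (iii). We may assume $H\ge0$. By (21) and (22), it suffices to show that $\mathbb E[X\mathbf 1_{G^c}]\to0$. We have
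$$X\le a^\gamma\mathcal A(H)+Y+\mathbf 1_{G^c}X',\tag{23}$$
where $X'$ is the same average over the window that starts one step after $t_1$.

Let $M$ be the supremum of $\mathbb E[X\mid\zeta_0,\dots,\zeta_{t_0-2}]$ over all $t_0$ and all pasts. It is finite because $H$ is bounded. Whether $t_1$ occurs at a given step is determined by the noise before that step. The noise added at that step is therefore fresh, and
$$\mathbb E[\mathbf 1_{G^c}X']\le\mathbb P(G^c)\,M,$$
also conditionally on the past. Now (21)–(23) give $M\le C+o(1)M$, so $M\le C$. Multiplying (23) by $\mathbf 1_{G^c}$ and using (21) and (22) again gives $\mathbb E[X\mathbf 1_{G^c}]\to0$.

Finally, split the times $1,\dots,T-1$ into windows of length $T_0$ and a remainder, and average the estimates over the windows. The remainder lies inside one more window, so it contributes $O(T_0/T)$ in $L^1$. The time $0$ contributes $O(a^\gamma/T)$. ∎

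**Proposition 5.** We use two classical theorems.

- Every attracting or parabolic cycle of a rational map of degree at least two attracts a critical point (Fatou; see Milnor, 2006, §§8 and 10).
- Let a compact forward-invariant set of a $C^2$ interval map contain no critical point, and let all its periodic points be hyperbolic and repelling. Then the set is hyperbolic and has Lebesgue measure zero (Mañé, 1985; de Melo and van Strien, 1993, Chapter III).

For $b=0$ the model is the rational map $Q(y)=y-ay/(1+y^2)$, of degree three. Its four critical points solve $y^4+(2+a)y^2+1-a=0$. For large $a$, two of them are real, $\pm y_c$ with $y_c\to1$. The other two are $\pm is_c$ with $s_c>1$. Since $Q(is)=is\,(1+a/(s^2-1))$, their orbits tend to infinity.

Put $\bar y=Q(-y_c)=a/2+O(1)$. For $y>0$ we have $-\bar y\le Q(y)<y$. Hence $[-\bar y,\bar y]$ is invariant, and every real orbit enters it.

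On $[y_c,\infty)$ the map is increasing. Let $x_n(a)$ be the $n$-th preimage of $y_c$ under this branch. It depends continuously on $a$, and it increases to infinity with $n$ because the branch has no fixed point. From $x_{n+1}-x_n\le a/x_{n+1}$ we get $x_n^2\le1+2na$.

Given a large $a_0$, choose $n$ with $x_n(a_0)>\bar y(a_0)$. For this $n$ the inequality is reversed when $a$ is large enough, so $x_n(a)=\bar y(a)$ for some $a>a_0$. At this value $Q^{n+1}(-y_c)=y_c$. Since $Q$ is odd, both real critical points lie on one superattracting cycle.

A real cycle has a real multiplier, so it is attracting, parabolic or repelling. By Fatou's theorem all other real cycles are repelling. Mañé's theorem, applied to the complement of the basin in $[-\bar y,\bar y]$, shows that this complement has measure zero. So do its preimages. Almost every real orbit therefore converges to the cycle.

The cycle consists of the points $\pm x_j$ with $0\le j\le n$. Since $Q(\sqrt a)=\sqrt a/(1+a)<y_c$, we have $x_1>\sqrt a=\ell$. The cycle is thus made of two excursions, which start at $\pm y_c$. As $a\to\infty$, $\phi(y_c)\to\frac12$, and by Lemma 6(d) the average of $\psi(y/a)$ over the cycle tends to
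$$\frac{F_\psi(\frac12)+F_\psi(-\frac12)}{F_1(\frac12)+F_1(-\frac12)}=4\int_{-1/2}^{1/2}|x|\,\psi(x)\,dx.\qquad∎$$
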